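# The Round Complexity of Inconsistency and Inference in PDGs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Probabilistic dependency graphs (PDGs) [RH21] extend Bayesian networks and factor graphs by letting conditional probabilities carry different confidences and conflict with one another. The manuscript [IDI] sets out a program for inference in them. It states a Markov property, conjectures tractability at bounded tree-width, and proposes a local updating algorithm meant to generalize belief propagation (BP). Since then, [RHD23] has treated bounded tree-width by handing all clusters at once to an interior-point solver, and [R+26] has recovered BP from local updating when the PDG is a factor graph. This leaves open how much of BP survives for other PDGs.

On a tree, BP sends one message in each direction across a separator. We ask how many messages a PDG needs. The obstruction already appears on the tree $U\to X\leftarrow W$ with unit confidences, where the separator $X$ has $V$ values.

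- **Inconsistency.** For $V^{-1/8}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ an absolute constant, estimating the inconsistency at $\gamma=0$ to within $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log V)$ messages. The upper bound uses messages of $V$ numbers. The lower bound allows randomness, unlimited computation, and messages of $\exp(V^{1/4})$ bits.
- **Inference.** For $V^{-1/4}\le\gamma\le1$ and messages of polynomial length in $V$, estimating one probability to within $1/3$ takes $1/\gamma$ messages, up to factors logarithmic in $V$. The lower bound holds even for consistent PDGs.

The hard instances have tables much larger than one message, as they must. Their size can be moved into the length of a path on which no variable has more than $V+2$ values.

The upper bounds come from unaccelerated mirror descent, with a standard analysis [BBT17, LFN18]. One might hope to replace $1/\varepsilon$ and $1/\gamma$ by their square roots, using momentum, second-order information, or a schedule for $\gamma$. Our contribution is that in these ranges no protocol can do so.

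The closest results are the following. Dragomir et al. [DTdB22] rule out accelerating first-order methods under general relative smoothness, and Aguirre and Ostrovskii [AO26] do so for smoothness relative to entropy. These are oracle bounds, and do not constrain a party who knows her entire function and may send any summary of it. The multi-round bounds of Arjevani and Shamir [AS15] for distributed optimization restrict how iterates are formed. Kane et al. [KLMY19] and Assadi et al. [AKZ19] prove round lower bounds against arbitrary protocols for exact convex feasibility in the plane, and we take from them the idea of hiding pointer chasing in convex sets. In fixed dimension, however, one message of $\mathrm{poly}(1/\varepsilon)$ bits describes a bounded convex set to accuracy $\varepsilon$, so our bounds need a different construction.

**Outline.** Section 2 defines the model and gives the protocol. Section 3 states the lower bounds, and Section 4 constructs the PDGs behind them. Proofs are in Appendix A.

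**Notation and PDGs.** Logarithms are natural. A PDG $\mathcal M$ has finitely many finite-valued variables, whose joint settings form the set $\mathcal V(\mathcal M)$ of *worlds*. Each edge $L:S_L\to Y_L$ carries a conditional probability distribution (cpd) $p_L$ and finite weights $\alpha_L\ge0$, $\beta_L>0$. For a distribution $\mu$ on worlds,

$$\mathit{Inc}(\mu)=\sum_L\beta_L\,\mathbb E_\mu\log\frac{\mu(Y_L\mid S_L)}{p_L(Y_L\mid S_L)},\qquad \mathit{IDef}(\mu)=\sum_L\alpha_L\mathrm H_\mu(Y_L\mid S_L)-\mathrm H(\mu).$$

The *score* of $\mu$ is $[\![\mathcal M]\!]_\gamma(\mu)=\mathit{Inc}(\mu)+\gamma\,\mathit{IDef}(\mu)$. Its minimum is the *inconsistency* $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$, and its set of minimizers is $[\![\mathcal M]\!]^*_\gamma$. The PDG is *consistent* if $\langle\!\langle\mathcal M\rangle\!\rangle_0=0$. The limit $[\![\mathcal M]\!]^*$ of the minimizers as $\gamma\to0$ lies in $[\![\mathcal M]\!]^*_0$ [RH21, Prop. 3.4]. The sum $\mathcal M_1+\mathcal M_2$ has all the variables and edges of both summands. We write $D$ for relative entropy.

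## 2 Inference across a Separator

**Definition 2.1.** Let $\mathcal M=\mathcal M_1+\mathcal M_2$, and let $X$ denote the shared variables, which have $V\ge3$ joint values. In a *protocol*, Alice knows $\mathcal M_1$ and Bob knows $\mathcal M_2$. They share random bits, compute without restriction, and take turns sending messages. One of them then gives an answer, which must be correct with probability at least $2/3$ on every input. The number and length of messages are measured in the worst case. □

Any message-passing algorithm on a tree decomposition gives such a protocol at each separator, however much data it stores in its clusters.

> **Example 1.** A *collider* is a PDG $U\xrightarrow{p}X\xleftarrow{q}W$ whose two edges have $\beta=1$ and a common weight $\alpha\in[0,1]$. Alice holds $p$ and Bob holds $q$. We call the distributions $p(X\mid u)$ and $q(X\mid w)$ their *rows*.
>
> When $\alpha=\gamma=1$, the collider is a factor graph, and the optimal marginal on $X$ is proportional to $\big(\sum_up(x\mid u)\big)\big(\sum_wq(x\mid w)\big)$. One message of $V$ numbers suffices, however many rows there are. At $\gamma=0$, the inconsistency vanishes exactly when some mixture of Alice's rows equals some mixture of Bob's. □

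Suppose that $\kappa_L:=\beta_L-\gamma\alpha_L\ge0$ for every edge, so that the score is convex. Let $K>0$ be a bound on $\sum_L\kappa_L$ known to both parties. For a distribution $\mu$ on the variables $\mathcal N_i$ of $\mathcal M_i$, put

$$c_i^\mu=\sum_{L\in\mathcal M_i}\Big[\beta_L\log\frac1{p_L(Y_L\mid S_L)}+\kappa_L\log\mu(Y_L\mid S_L)\Big]+\gamma\log\mu(\mathcal N_i\mid X),\qquad G_i(\mu)=\mathbb E_\mu\, c_i^\mu .$$

Thus $G_i$ is side $i$'s share of the score.

**Algorithm 1** (parameters $\tau$ and $\eta$).

1. Each side announces the values of $X$ that extend to a setting of its variables on which all its cpds are positive. If no value is announced by both, report infinite inconsistency. Otherwise discard the other values, and let $\nu_0$ be uniform on those that remain.
2. For $t=0,\dots,\tau$:
   - Side $i$ finds a minimizer $\mu$ of $G_i$ subject to $\mu(X)=\nu_t$. It sends the vector $g_i(x)=\mathbb E_\mu[c_i^\mu\mid X=x]$, with each entry rounded to the nearest multiple of $\eta$.
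   - With $\tilde g_t$ the sum of the two messages, both sides set
   $$\nu_{t+1}(x)\propto\exp\frac{K\log\nu_t(x)-\tilde g_t(x)}{K+\gamma}.$$
3. Return the marginal $\nu_\tau$ and the value $\min_{t\le\tau}\big[\langle\tilde g_t,\nu_t\rangle-\gamma\mathrm H(\nu_t)\big]$.

To account for precision, let $\Lambda=\sum_L\beta_L\log(1/p_{\min})+(K+\gamma)\log|\mathcal V(\mathcal M)|$, where $p_{\min}$ is the least positive cpd entry.

**Prop 2.2.** *Suppose that $\beta_L\ge\gamma\alpha_L$ for all $L$, that $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$ is finite, and that $0<\varepsilon\le1/2$.*

*(a) With $\tau=\lceil2K\varepsilon^{-1}\log V\rceil$ and $\eta=\varepsilon/6$, the returned value is within $\varepsilon$ of $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$.*

*(b) If $\gamma>0$, then with $\tau=\lceil(1+K/\gamma)\log(\varepsilon^{-2}\log V)\rceil$ and $\eta=\gamma\varepsilon^2/2$, the returned marginal is within $\varepsilon$ of the optimal one in total variation.*

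*In both cases there are $2\tau+4$ messages, each of $O\big(V\log(\tau(2+\Lambda/\eta))\big)$ bits.*

For a collider and $\gamma\le1$, we may take $K=2$.

## 3 Lower Bounds

### 3.1 Detecting Inconsistency

Our main result is that Prop 2.2(a) is optimal, including its factor $\log V$.

**Prop 3.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $V^{-1/8}\le\varepsilon\le\varepsilon_0$ and $V\le C\le\exp(V^{1/4})$. Suppose a protocol with messages of at most $C$ bits distinguishes consistent colliders from colliders with $\langle\!\langle\mathcal M\rangle\!\rangle_0\ge3\varepsilon$, when $X$ has $V$ values. Then it uses at least $c\,\varepsilon^{-1}\log V$ messages.*

*This holds for colliders with $C^{O(\log V)}$ rows. With only $C^{O(1)}$ rows, $c/\varepsilon$ messages are still needed.*

Call a collider *moderate* if each cpd has at most $e^V$ rows and all positive entries are at least $e^{-V}$. This condition serves only to bound the precision that Algorithm 1 needs.

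**Corollary 3.1.1.** *For $V^{-1/8}\le\varepsilon\le\varepsilon_0$ and any message length between $V^2$ and $\exp(V^{1/4})$ bits, the number of messages needed to estimate $\langle\!\langle\mathcal M\rangle\!\rangle_0$ to within $\varepsilon$ on moderate colliders is $\Theta(\varepsilon^{-1}\log V)$.*

In particular, even at a fixed small accuracy, no constant number of such messages works for all $V$.

### 3.2 Answering Queries

Knowing that a PDG is consistent does not remove the difficulty.

**Prop 3.2.** *There are absolute constants $c,V_0>0$ with the following property. Let $C\ge V\ge V_0$ and $\alpha,\gamma\in[0,1]$. For a fixed set $E$ of values of $X$, suppose that on consistent colliders with $C^{O(1)}$ rows, a protocol with messages of at most $C$ bits estimates $\mu(X\in E)$ to within $1/3$, for some $\mu\in[\![\mathcal M]\!]^*_\gamma$. If $|E|=\lfloor V/2\rfloor$, then it uses at least*

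$$c\,\min\Big\{\frac1{\gamma\log C},\ \Big(\frac V{\log C}\Big)^{1/4}\Big\}-2$$

*messages.*

For $V^{-1/4}\le\gamma\le1$ and polynomial $C$, the main term has order $1/(\gamma\log V)$, while Prop 2.2(b) uses $O(\gamma^{-1}\log\log V)$ messages. For $\gamma=0$ the first entry of the minimum is infinite, so querying the limit distribution $[\![\mathcal M]\!]^*$ with polynomial-length messages takes $V^{\Omega(1)}$ of them.

Multiplying both confidences by $\beta$ has the same effect on the optimum as dividing $\gamma$ by $\beta$. So the result can also be read at $\alpha=\gamma=1$. There, confidence $1$ permits BP, while confidence $\beta\le V^{1/4}$ costs $\beta$ messages, up to logarithmic factors.

### 3.3 Small Variables

The variables $U$ and $W$ in these bounds have many values. That feature can be removed.

**Prop 3.3.** *Each party can privately replace its edge of a collider by a path, with length linear in its number of rows, so that every variable has at most $V+2$ values and every edge has weights $\alpha$ and $\beta=1$. For every $\gamma\ge0$, the inconsistency is unchanged and, when it is finite, so are the optimal marginals on $X$.*

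Hence Props 3.1 and 3.2 also hold for PDGs whose underlying graph is a path with tables of size $O(V^2)$. For a Bayesian network on such a path, two sweeps compute every marginal.

## 4 The Hard PDGs

In *pointer chasing*, Alice has $f_A:[n]\to[n]$ and Bob has $f_B:[n]\to[n]$. Put $z_0=1$, and let $z_i=f_A(z_{i-1})$ for odd $i$ and $z_i=f_B(z_{i-1})$ for even $i$. The goal is the parity of $z_R$. When $n$ is large compared with the message length, this takes about $R$ messages [NW93, Yeh20, MYZ24].

We first describe the idea informally. The separator is much smaller than $n$, so it can carry only hashes of pointers. Suppose we gave each of $T$ steps its own block of hashes, with mass $1/T$. A mixture could then fade from the true pointers to wrong ones in increments of $1/T$. Since relative entropy is locally quadratic, this costs only about $1/T^2$, which would give only the square-root bound.

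Instead we hash *pairs* of pointers, and track pairs that start correctly and end incorrectly. Unrelated rows rarely produce the hashes of such pairs, so their mass is charged linearly. A false assertion about the whole chain is pushed down to short intervals by bisection, as in Savitch's theorem and refereed games [Sav70, FK97]. There Alice's first error must come at an even step and Bob's at an odd one, so their errors cannot cancel. Detecting this takes three hash bits per step. A short interval can therefore hold $\Theta(\log V)$ steps at no further loss.

### 4.1 The Separator

Fix $n\ge2$, an even $k\ge2$, and $T=2^m$ with $m\ge0$. Put

$$R=kT,\qquad Q=80000\,T,\qquad\delta=2/Q,\qquad J=\lceil6Q\log n\rceil.$$

By Lemma A.2, we can fix maps $h_j:[n]\to[Q]$ and $h'_j:[n]\to[8]$, for $j\in[J]$, with the following property. For uniform $j$, any two distinct points collide under $h_j$ with probability at most $\delta$, and under $h'_j$ with probability at most $1/4$.

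Bisect $[0,R]$ repeatedly, obtaining $2^\ell$ intervals at each *level* $\ell=0,\dots,m$. Those at level $m$ are the *leaves*. They have length $k$ and even endpoints. A *claim* on an interval is a pair $(y,y')\in[n]^2$. A *trace* on a leaf is a sequence $(y_0,\dots,y_k)\in[n]^{k+1}$. To *report* a claim or a trace on $I$ is to draw $j\in[J]$ uniformly and output, respectively,

$$\big(I,j,h_j(y),h_j(y')\big)\qquad\text{or}\qquad\big(I,j,h_j(y_0),h'_j(y_1),\dots,h'_j(y_k)\big).$$

The values of $X$ are all tuples of these two shapes. Let $Z_\ell$ be the set of claim tuples at level $\ell$, and let $Z_{m+1}$ be the set of trace tuples. The number of values is at most

$$2TJQ^2+TJQ\,8^k=O\big((T^4+T^38^k)\log n\big).\tag{1}$$

### 4.2 The Rows

Fix a guess $\pi\in\{0,1\}$ for the parity of $z_R$. The rows come in *layers* $-1,0,\dots,m+1$.

- **Layer $-1$** has a row for each $y\in[n]$ of parity $\pi$. It reports the claim $(1,y)$ on $[0,R]$.
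- **Layer $\ell$**, for $0\le\ell<m$, has a row for each interval $I$ at level $\ell$ and each $(y,y^\circ,y')\in[n]^3$. With probability $2/5$ it reports $(y,y')$ on $I$. With probability $3/10$ each, it reports $(y,y^\circ)$ on the left half of $I$, or $(y^\circ,y')$ on the right half.
- **Layer $m$** has a row for each leaf and each trace with $y_i=f_A(y_{i-1})$ for all odd $i$. With probability $1/2$ each, it reports the claim $(y_0,y_k)$ or the trace on that leaf.
- **Layer $m+1$** has a row for each leaf and each trace with $y_i=f_B(y_{i-1})$ for all even $i\ge2$. It reports the trace on that leaf.

Alice takes the layers congruent to $m$ modulo $2$, and Bob takes the others. Neither needs the other's function. Call the resulting collider $\mathcal M^\pi$. Each side has at most $2Tn^{\max(3,\,k/2+1)}$ rows, and every positive entry is at least $3/(10J)$.

**Prop 4.1.** *If $z_R$ has parity $\pi$, then $\mathcal M^\pi$ is consistent. Otherwise $\langle\!\langle\mathcal M^\pi\rangle\!\rangle_0\ge1/(2500\,T)$.*

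The gap depends on neither $k$ nor $n$. Taking $T$ of order $1/\varepsilon$ and $k$ of order $\log V$ gives Prop 3.1.

## 5 Discussion

The Markov property [IDI; RHD23, Thm. 6] says that for $\gamma>0$, the two sides of an optimal distribution are independent given their separator. For factor graphs, that independence comes with an algorithm that crosses the separator once in each direction. For PDGs, agreeing on the separator's marginal can take many crossings. The bounds apply, for example, to any local updating scheme that looks at one side at a time and keeps its shared beliefs in $C$ bits. They count crossings, and are compatible with polynomial running time.

Two gaps remain. Our bounds for queries differ by a factor of order $\log V\log\log V$ when messages have polynomial length. We also do not determine the number of messages when $\varepsilon<V^{-1/8}$ or $\gamma<V^{-1/4}$, and we have not optimized those exponents.

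## A Proofs and Lemmas

For distributions $a,b$ on the values of $X$, let $d(a,b)=\|\sqrt a-\sqrt b\|_2$. Restricting both vectors to an event $E$ and applying the triangle inequality gives

$$\big|\sqrt{a(E)}-\sqrt{b(E)}\big|\le d(a,b).\tag{2}$$

**Lemma A.1.** *In a collider, let $a$ range over mixtures of Alice's rows and $b$ over mixtures of Bob's. Then $\langle\!\langle\mathcal M\rangle\!\rangle_0\ge\min_{a,b}d(a,b)^2$. If some $a$ equals some $b$, the collider is consistent.*

*Proof.* Given $\mu$ with finite $\mathit{Inc}$, let $\nu=\mu(X)$, and let $a,b$ be the mixtures with weights $\mu(U)$ and $\mu(W)$. By data processing and Jensen's inequality,

$$\mathit{Inc}(\mu)\ge D(\nu\|a)+D(\nu\|b)\ge-2\log\sum_x\sqrt{a(x)b(x)}\ge2-2\sum_x\sqrt{a(x)b(x)}=d(a,b)^2.$$

If weights $\lambda,\lambda'$ give the same mixture $a$, then $\mu(u,x,w)=\lambda(u)p(x\mid u)\lambda'(w)q(x\mid w)/a(x)$, taken to be zero where $a(x)=0$, matches both cpds. □

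**Lemma A.2.** *The maps $h_j,h'_j$ of Section 4.1 exist.*

*Proof.* Choose them independently and uniformly. For a fixed pair of points and either family, the number of colliding indices is binomial with mean at least $J/Q\ge6\log n$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-2\log n}=n^{-2}$. There are only $n(n-1)$ such events. □

We use one result from communication complexity.

**Theorem** ([MYZ24, Thm. 1.2 and Cor. 1.3]). *There is $c_0>0$ such that every randomized protocol with $R-1$ rounds, in which Alice speaks first and which computes the parity of $z_R$ with error at most $1/3$, communicates at least $c_0n/R$ bits.*

**Lemma A.3.** *Let $C$ be a sufficiently large integer, $n=2C^4$, and $R\le C$. A protocol that computes the parity of $z_R$ with messages of at most $C$ bits uses at least $R-2$ messages.*

*Proof.* Suppose it uses at most $R-3$. Add a one-bit message at the start if Bob speaks first, and another at the end to announce the answer. This gives at most $R-1$ rounds and at most $C^2$ bits. But $c_0n/R\ge2c_0C^3>C^2$. □

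### A.1 The Gap

**Proof of Prop 4.1.** The set $Z_\ell$ receives mass only from layers $\ell-1$ and $\ell$, and these belong to different parties.

Suppose first that $z_R$ has parity $\pi$. Use only the rows built from the true pointers $z_i$. Give weight $1$ to the one in layer $-1$. Give weight $\frac52(\frac34)^\ell$ to each in layer $\ell$ for $0\le\ell<m$, weight $2(\frac34)^m$ to each in layer $m$, and weight $(\frac34)^m$ to each in layer $m+1$. Each party then reports the true claim on every level-$\ell$ interval with weight $(\frac34)^\ell$, and the true trace on every leaf with weight $(\frac34)^m$. The two weighted sums of rows are equal. Normalize them and apply Lemma A.1.

Now suppose that $z_R$ does not have parity $\pi$. Fix mixtures $a,b$ and write $d=d(a,b)$. By Lemma A.1, it suffices to show $d\ge1/(50\sqrt T)$.

*Step 1: the top layer has some mass.* Let $\sigma_\ell$ and $\sigma'_\ell$ be the masses sent into $Z_\ell$ by layers $\ell-1$ and $\ell$, respectively. By (2), $\sqrt{\sigma'_\ell}\le\sqrt{\sigma_\ell}+d$. By construction, $\sigma_{\ell+1}\le\frac32\sigma'_\ell$ for $0\le\ell\le m$. Induction gives

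$$\max\big(\sqrt{\sigma_\ell},\sqrt{\sigma'_\ell}\big)\le(\tfrac32)^{\ell/2}\Big(\sqrt{\sigma_0}+d\sum_{i=0}^{\ell}(\tfrac23)^{i/2}\Big)\le(\tfrac32)^{\ell/2}\big(\sqrt{\sigma_0}+6d\big).$$

Hence $2=\sum_{\ell=0}^{m+1}(\sigma_\ell+\sigma'_\ell)\le9(\frac32)^m(\sqrt{\sigma_0}+6d)^2$, and so

$$\sqrt{\sigma_0}+6d\ge0.47\,(\tfrac23)^{m/2}.\tag{3}$$

*Step 2: bad claims reach the leaves.* Call a claim $(y,y')$ on $[s,t]$ *bad* if $y=z_s$ and $y'\ne z_t$. For $\ell\le m$, let $\varphi_\ell$ and $\varphi'_\ell$ be the parts of $\sigma_\ell$ and $\sigma'_\ell$ that come from reporting bad claims. Every claim of layer $-1$ is bad, so $\varphi_0=\sigma_0$.

Let $B_\ell\subseteq Z_\ell$ consist of the tuples $([s,t],j,v,v')$ with $v=h_j(z_s)$ and $v'\ne h_j(z_t)$. A report of a bad claim at level $\ell$ lies in $B_\ell$ with probability at least $1-\delta$. A report of any other claim does so with probability at most $\delta$. The masses that the two layers send into $B_\ell$ are therefore within $\delta$ of $\varphi_\ell$ and $\varphi'_\ell$. By (2) and the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$,

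$$\sqrt{\varphi'_\ell}\ge\sqrt{\varphi_\ell}-\xi,\qquad\text{where }\xi:=d+2\sqrt\delta.$$

Consider a row $(y,y^\circ,y')$ whose claim $(y,y')$ is bad. If $y^\circ$ is not the true pointer at the midpoint, its left claim is bad. Otherwise its right claim is bad. Since $(3/10)/(2/5)=3/4$, we get $\varphi_{\ell+1}\ge\frac34\varphi'_\ell$ for $\ell<m$. Iterating, and using $\sum_{i\ge0}(\frac34)^{i/2}<8$,

$$\sqrt{\varphi'_m}\ge(\tfrac34)^{m/2}\sqrt{\sigma_0}-8\xi.\tag{4}$$

*Step 3: the leaves admit few bad claims.* Call a trace on $[s,s+k]$ *deviant* if $y_0=z_s$ but $y_i\ne z_{s+i}$ for some $i$. Let $\psi_A$ and $\psi_B$ be the masses with which Alice and Bob report deviant traces. A row of layer $m$ with a bad claim has a deviant trace, and reports the two equally often. So $\psi_A\ge\varphi'_m$.

Because $s$ is even and Alice's traces obey $f_A$, each of her deviant traces first deviates at an even index. Likewise, each of Bob's first deviates at an odd index.

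Consider the trace tuples whose initial hash is $h_j(z_s)$ and whose remaining hashes differ from $(h'_j(z_{s+1}),\dots,h'_j(z_{s+k}))$. Split them into $E_{\rm even}$ and $E_{\rm odd}$ according to the first index of difference. A deviant trace of Alice's is reported in $E_{\rm even}$ with probability at least $3/4$, and hence in $E_{\rm odd}$ with probability at most $1/4$. The true trace is reported in neither set. A trace with $y_0\ne z_s$ is reported in their union with probability at most $\delta$. The same holds for Bob with the parities exchanged. Thus

$$a(E_{\rm even})\ge\tfrac34\psi_A,\quad b(E_{\rm even})\le\tfrac14\psi_B+\delta,\qquad b(E_{\rm odd})\ge\tfrac34\psi_B,\quad a(E_{\rm odd})\le\tfrac14\psi_A+\delta.$$

Let $\psi=\max(\psi_A,\psi_B)$. Apply (2) to $E_{\rm even}$ if $\psi=\psi_A$, and to $E_{\rm odd}$ otherwise. This gives $d\ge\frac{\sqrt3-1}2\sqrt\psi-\sqrt\delta$. Since $\frac{\sqrt3-1}2>\frac13$,

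$$\sqrt{\varphi'_m}\le\sqrt\psi\le3\xi.\tag{5}$$

*Conclusion.* By (4) and (5), followed by (3),

$$11\xi\ge(\tfrac34)^{m/2}\sqrt{\sigma_0}\ge\frac{0.47}{\sqrt T}-6d.$$

That is, $17d+22\sqrt\delta\ge0.47/\sqrt T$. As $\sqrt\delta=1/(200\sqrt T)$, we obtain $d\ge0.36/(17\sqrt T)>1/(50\sqrt T)$. □

### A.2 Hardness Results

We may add values of $X$ that no row uses, since this affects neither the inconsistency nor the distributions of finite score. We take $C$ to be an integer.

**Proof of Prop 3.1.** Choosing $\varepsilon_0$ small forces $V$, and hence $C$, to be large. Let $T$ be the largest power of two that is at most $1/(7500\varepsilon)$. Let $k$ be the largest even integer with $8^k\le V^{1/4}$, and let $n=2C^4$.

Then $T\le V^{1/8}$ and $\log n=O(V^{1/4})$. So (1) is $O(V^{7/8})$, which is at most $V$. Also $R=kT\le V\le C$.

By Prop 4.1, the collider $\mathcal M^0$ is consistent if $z_R$ is even, and has inconsistency at least $3\varepsilon$ otherwise. A protocol that distinguishes these cases computes the parity of $z_R$. By Lemma A.3, it uses at least $kT-2=\Omega(\varepsilon^{-1}\log V)$ messages. The number of rows is $Tn^{O(k)}=C^{O(\log V)}$. Taking $k=2$ instead gives the last assertion. □

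**Proof of Corollary 3.1.1.** The instances just used are moderate: the logarithm of their number of rows is $O(V^{1/4}\log V)$, and their positive entries are at least $3/(10V)$. An estimate within $\varepsilon$ distinguishes the two cases of Prop 3.1.

Conversely, a moderate collider has $\Lambda=O(V)$. So Prop 2.2(a) uses $O(\varepsilon^{-1}\log V)$ messages of $O(V\log V)\le V^2$ bits. Infinite inconsistency is detected in the first step of Algorithm 1. □

**Proof of Prop 3.2.** Let $\rho=c\min\{1/(\gamma\log C),(V/\log C)^{1/4}\}$. If $\rho<1$ there is nothing to prove. Otherwise, let $T$ be the largest power of two that is at most $\rho$, and take $k=2$ and $n=2C^4$. For small $c$, the quantity (1) is at most $\lfloor V/2\rfloor$, and $R=2T\le C$.

Place the values of $\mathcal M^1$ inside $E$ and those of $\mathcal M^0$ outside $E$. Give each party its rows from both colliders. The resulting collider $\mathcal M$ is consistent, because one of the two copies is. Each side has at most $N:=4Tn^3\le C^{14}$ rows.

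Let $\mu_0$ have $\mathit{Inc}(\mu_0)=0$, and let $\mu\in[\![\mathcal M]\!]^*_\gamma$. Since $\mathit{IDef}$ takes values in $[-\log(N^2V),\,2\log V]$, comparing the two scores gives

$$\mathit{Inc}(\mu)\le\gamma\log(N^2V^3)\le31\,\gamma\log C.$$

This is finite, so $U$, $X$ and $W$ almost surely lie in the same copy. Conditioning on the copy leaves $\mu(X\mid u)$ and $\mu(X\mid w)$ unchanged. Hence $\mathit{Inc}(\mu)$ is the average, over the copy, of the incompatibility of the conditioned distribution.

Let $\theta$ be the probability of the copy with the wrong parity. Prop 4.1 gives $\mathit{Inc}(\mu)\ge\theta/(2500T)$. Therefore $\theta\le77500\,T\gamma\log C\le1/10$, for small $c$.

So $\mu(X\in E)$ is at least $9/10$ if $z_R$ is odd, and at most $1/10$ if it is even. An estimate within $1/3$ reveals the parity. By Lemma A.3, this takes at least $2T-2>\rho-2$ messages. □

**Proof of Prop 3.3.** Let Alice's rows be $p_1,\dots,p_N$. Replace her edge by

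$$A_1\to B_1\leftarrow A_2\to B_2\leftarrow\cdots\leftarrow A_N\to B_N=X.$$

Each $A_i$ takes the values of $X$ and two more, *wait* and *go*, except that $A_1$ takes no value of $X$ and $A_N$ cannot *wait*. For $i<N$, the variable $B_i$ takes the values of $X$ and one more, $\bot$.

Every edge copies values of $X$ deterministically. The edge $A_i\to B_i$ sends *wait* to $\bot$, and on *go* it has distribution $p_i$. The edge $A_{i+1}\to B_i$ sends both *wait* and *go* to $\bot$. Bob does the same with his rows.

In a world on which all cpds are positive, Alice's chain waits until a unique index $u$, goes at $u$, and then copies some $x$ with $p_u(x)>0$. So these worlds correspond bijectively to the triples $(u,x,w)$ with $p(x\mid u)q(x\mid w)>0$. Distributions of finite score correspond in the same way, and have the same entropy.

The only nondeterministic row of $A_i\to B_i$ is the one for *go*. So this edge contributes $\mu(U=i)\,D(\mu(X\mid U=i)\|p_i)$ to $\mathit{Inc}$, and its conditional entropy is $\mu(U=i)\,\mathrm H_\mu(X\mid U=i)$. The edges $A_{i+1}\to B_i$ contribute nothing to either quantity. Summing over $i$ on both sides shows that corresponding distributions have equal scores. □

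### A.3 The Protocol

**Proof of Prop 2.2.** A distribution has finite score exactly when it is supported on worlds where all cpds are positive. So the values discarded in the first step play no role. For a distribution $\nu$ on the remaining values, let

$$F_i(\nu)=\min\{G_i(\mu):\mu(X)=\nu\},\qquad F=F_1+F_2-\gamma\mathrm H.$$

Conditional entropy is concave, so each $G_i$ is convex, and hence so is each $F_i$. The chain rule gives

$$[\![\mathcal M]\!]_\gamma(\mu)=G_1(\mu(\mathcal N_1))+G_2(\mu(\mathcal N_2))-\gamma\mathrm H_\mu(X)+\gamma\,\mathrm I_\mu(\mathcal N_1;\mathcal N_2\mid X).$$

The last term is nonnegative, and it vanishes when the two sides are joined independently given $X$. Thus $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma=\min F$, and the marginal $\nu^*$ of an optimal distribution minimizes $F$.

*The messages bound $F_i$ from both sides.* Let $\nu$ be positive, let $\mu$ attain $F_i(\nu)$, and let $g_i$ be the unrounded message. Then $F_i(\nu)=\langle g_i,\nu\rangle$. With $K_i=\sum_{L\in\mathcal M_i}\kappa_L$, we claim that for every $\nu'$,

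$$\langle g_i,\nu'\rangle\le F_i(\nu')\le\langle g_i,\nu'\rangle+K_iD(\nu'\|\nu).\tag{6}$$

For the upper bound, put $\mu'=\nu'(X)\,\mu(\mathcal N_i\mid X)$. Then

$$G_i(\mu')=\langle g_i,\nu'\rangle+\sum_{L\in\mathcal M_i}\kappa_L\,\mathbb E_{\mu'}\log\frac{\mu'(Y_L\mid S_L)}{\mu(Y_L\mid S_L)}.$$

By the chain rule, each expectation is at most $D(\mu'\|\mu)=D(\nu'\|\nu)$.

For the lower bound, put $\nu_\theta=\nu-\theta(\nu'-\nu)$, which is a distribution for small $\theta>0$. Convexity and the upper bound give

$$\theta F_i(\nu')\ge(1+\theta)F_i(\nu)-F_i(\nu_\theta)\ge\theta\langle g_i,\nu'\rangle-K_iD(\nu_\theta\|\nu).$$

The last divergence is $O(\theta^2)$. Dividing by $\theta$ and letting $\theta\to0$ proves (6).

*Convergence.* Let $\Phi_t(\nu)=\langle\tilde g_t,\nu\rangle+KD(\nu\|\nu_t)-\gamma\mathrm H(\nu)$ and $D_t=D(\nu^*\|\nu_t)$. By the definition of $\nu_{t+1}$,

$$\Phi_t(\nu^*)=\Phi_t(\nu_{t+1})+(K+\gamma)D_{t+1}.$$

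Rounding changes each entry of $g_1+g_2$ by at most $\eta$. So (6) gives $F(\nu_{t+1})\le\Phi_t(\nu_{t+1})+\eta$ and $\Phi_t(\nu^*)\le F(\nu^*)+KD_t+\eta$. Together,

$$0\le F(\nu_{t+1})-F(\nu^*)\le KD_t-(K+\gamma)D_{t+1}+2\eta.\tag{7}$$

For (a), sum (7) over $t<\tau$ and use $D_0\le\log V$. This gives $\min_{t\le\tau}F(\nu_t)-F(\nu^*)\le K\tau^{-1}\log V+2\eta$. The returned value is within $\eta$ of $\min_{t\le\tau}F(\nu_t)$, so its error is at most $\varepsilon$.

For (b), inequality (7) gives

$$D_\tau\le\Big(\frac K{K+\gamma}\Big)^\tau\log V+\frac{2\eta}\gamma\le2\varepsilon^2,$$

and Pinsker's inequality finishes the argument.

*Message length.* Since $\mu(y\mid s)\ge\nu_t(x)\,\mu(s,y\mid x)$, we have $K_i\log\nu_t(x)-\Lambda\le g_i(x)\le\Lambda$. The exponent in the update therefore lies between $\log\nu_t(x)-\frac{2\Lambda+\eta}{K+\gamma}$ and $\frac{2\Lambda+\eta}{K+\gamma}$. As $K\log V\le\Lambda$, the quantity $K\log(1/\nu_t(x))$ starts at most $\Lambda$ and grows by at most $5\Lambda+2\eta$ per step. Every transmitted number is thus a multiple of $\eta$ of magnitude $O(\tau(\Lambda+\eta))$, which gives the stated length. □
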